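\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Learning dynamical laws from a size-independent number of noisy snapshots---block-sparsity and shrinkage sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-sparse tensor trains with shared weights describe the dynamical laws of many large systems with few parameters, and experiments suggest that they can be learned from little and noisy data.
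We prove this for conservative laws.
If the potential has bounded interaction order and bounded tensor train rank, the law can be learned to any fixed relative accuracy from a number of noisy random force snapshots that does not depend on the number $d$ of modes, in time linear in $d$.
No locality, decay, sparsity, translation invariance or conditioning is assumed, and the noise may be state-dependent and correlated across modes.
For an arbitrary law, the error is within a $d$-independent factor of the best approximation error in this class, up to an arbitrarily small additive term.
The algorithm builds one block-diagonal of the tensor cores at a time by a sweep of singular value shrinkage.
Its analysis rests on a dimension-free uniform law of large numbers for sample covariance matrices.
The same method learns quantum Hamiltonians of bounded interaction order and bond dimension, with interactions of any range, from a number of single-shot experiments that does not depend on the number of qubits.
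Without the conservation assumption, order $d$ snapshots are necessary.
\end{abstract}

\section{Introduction}

How many times does one have to look at a large system in order to learn its equations of motion?
For data-driven methods the answer depends on the hypothesis class.
The SINDy algorithm \cite{sindy} assumes that the law is sparse in a function dictionary.
Tensor network methods \cite{mandy,goessmann} assume instead that it has low \emph{tensor train} (TT) rank, which allows every mode to interact with every other mode.

In ref.~\cite{fuksa}, Fuksa, G\"otte, Roth and Eisert refined the second approach in two ways.
They bounded the degree of the law, which makes the tensor cores \emph{block-sparse}, and they shared cores between the equations for different modes.
The resulting class has $O(d)$ parameters for $d$ modes.
With a variant of \emph{alternating least squares} (ALS) they recovered a chain of fifty dipoles from a few hundred random snapshots, and they observed that the recovery is robust to noise.
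Their theorems concern representation and leave open whether the class can provably be learned.
Since one snapshot contains $d$ numbers, the best one could hope for is that the number of noisy snapshots need not grow with $d$ at all.

The available guarantees are far from this.
The sample bound for block-sparse regression in ref.~\cite{gst} is polynomial in $d$ with an exponent proportional to the degree, and it concerns a global minimizer of a non-convex problem.
For ALS identification of polynomial systems, local convergence has been shown \cite{mao}.
Compressed sensing achieves logarithmic dependence on $d$, but needs sparsity \cite{schaeffer,adcock}.
Other constructions of tensor networks, from values or from derivatives, choose their evaluation points \cite{nouy,alger,dolgov}.
The closest results treat \emph{linear} laws, for which a snapshot is a matrix-vector product.
Hierarchically semi-separable matrices of rank $r$ can be recovered from $O(r)$ exact products \cite{levitt,halikias}, and ref.~\cite{amsel} approximates an arbitrary matrix from $O(r\log d)$ products with squared error within a factor $O(\log d)$ of optimal.
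These methods take linear combinations of the samples to isolate blocks of the matrix, which is not possible for a non-linear law.

This work makes three contributions.
(1) We show that conservative laws in the class of ref.~\cite{fuksa} can be learned from a $d$-independent number of noisy snapshots in linear time.
The guarantee is global and tolerates model error, with a $d$-independent approximation factor.
(2) We prove the uniform law of large numbers that makes this possible.
It says that a constant number of samples suffices to estimate a covariance matrix of any size against all contractions whose off-diagonal blocks have bounded rank.
(3) We apply the method to quantum systems and learn long-range Hamiltonians from a $d$-independent number of experiments.
To our knowledge, (1) is new even for linear laws.

Several ingredients have predecessors.
The shrinkage step is that of the Frequent Directions sketch \cite{liberty,ghashami}, and soft thresholding of tensor networks appears in ref.~\cite{bachmayr}.
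Building a TT by sweeping over reduced density matrices is familiar from quantum state tomography \cite{cramer,product}.
Using second moments of gradients to find relevant directions is the idea behind active subspaces \cite{constantine}.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:potentials} relates it to the ansatz of ref.~\cite{fuksa}.
The main theorem is stated in Section~\ref{sec:main}.
Section~\ref{sec:sweeps} presents the algorithm and the law of large numbers, and Section~\ref{sec:quantum} treats quantum Hamiltonians.
We conclude in Section~\ref{sec:conclusions}.
All proofs are in the appendices.

\section{Setup}\label{sec:setup}

Consider a system with state $x=(x_1,\dots,x_d)$ and dynamical law $\dot x=f(x)$ or $\ddot x=f(x)$.
The law is \emph{conservative} if $f=\nabla V$ for a potential $V$, in which we absorb the usual sign.
This covers gradient flows and Newton's equations with known masses.
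It also covers Hamilton's equations, after multiplying the data by the inverse symplectic matrix.

A \emph{snapshot} is a random pair $(x,y)\in\R^d\times\R^d$ with
\begin{equation}
x\sim\mu^{\otimes d},\qquad \E[y\mid x]=f(x),
\end{equation}
where $\mu$ is a known probability measure on a compact interval.
We assume nothing else about $y$ except that it has finite eighth moments.
The learner receives independent snapshots.

The dictionary consists of continuously differentiable functions $\psi_0=1,\psi_1,\dots,\psi_q$ that are orthonormal in $L^2(\mu)$.
We write $\psi=(\psi_1,\dots,\psi_q)^\top$ and assume that $\Sigma=\E[\psi'\psi'^\top]$ is positive definite.
Its extreme eigenvalues are $\sigma_-\le\sigma_+$, and $\kappa=\sigma_+/\sigma_-$.
Examples with uniform $\mu$ are the Legendre polynomials and the trigonometric dictionary $\{1,\sqrt2\sin,\sqrt2\cos\}$, which has $\kappa=1$.
The products $\Phi_\alpha(x)=\prod_i\psi_{\alpha_i}(x_i)$ form an orthonormal basis of a space $\cA$.

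We write $|\cdot|$ for the Euclidean norm, $\|U\|_s=(\E|U|^s)^{1/s}$ and $\|U\|=\|U\|_2$.
Matrices carry the norms $\|\cdot\|_\op$ and $\|\cdot\|_F$ and the Frobenius inner product.
The symbols $x_{<i}$, $x_{>i}$ and $x_{\ne i}$ denote the corresponding groups of modes.
The letter $C$ denotes a constant that depends only on $\mu$ and the dictionary and may change between occurrences.
Running times count real arithmetic operations, with unit cost for evaluating the dictionary and cubic cost for diagonalizing a matrix.

\section{Block-sparse potentials}\label{sec:potentials}

The \emph{order} $|\alpha|$ of $\Phi_\alpha$ is the number of non-zero entries of $\alpha$.
The \emph{TT rank} of $V\in\cA$ is the smallest $r$ such that, for every $i$, $V$ is a sum of $r$ products of a function of $x_{\le i}$ and a function of $x_{>i}$.

\begin{definition}[Potentials of bounded order and rank]
The class $\cV(K,r)$ consists of all functions $V=\sum_{1\le|\alpha|\le K}V_\alpha\Phi_\alpha$ of TT rank at most $r$.
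\end{definition}

The order is the degree in the sense of ref.~\cite{fuksa} if every non-constant dictionary function is given degree one.
A bound on the polynomial degree implies the same bound on the order.
To see the block-sparsity, take any TT with cores $(C_i)_j$, $j=0,\dots,q$, of rank $\rho$, and let $\mathsf S$ be the shift matrix on $\R^{K+1}$.
The cores
\begin{equation}\label{eq:blocks}
\id_{K+1}\otimes(C_i)_0,\qquad \mathsf S\otimes(C_i)_j\quad(j\ge1)
\end{equation}
count the non-constant factors.
If the count starts at $0$ and the final values $1,\dots,K$ are summed, they represent the orthogonal projection of the TT onto the orders $1,\dots,K$.
We call this a \emph{block-sparse TT of block size $\rho$}.

The gradient of a TT shares weights, because $\partial_kV$ is obtained by changing only the $k$-th core.
The converse holds too.
In ref.~\cite{fuksa}, a law is self-similar with interaction length $L$ if the $j$-th core of $f_k$ is the same for all $k>j+L$, and likewise for all $k<j-L$.
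These shared cores may depend on $x_j$, so this is not a locality assumption.

\begin{proposition}[Weight sharing gives a low rank potential]\label{prop:sharing}
Let $f=\nabla V$ with $V\in\cA$ and $\E V=0$.
Suppose that $f$ is self-similar with interaction length $L$ and ranks at most $r_0$, and that each $f_k$ is a sum of functions of at most $\lambda$ modes.
Then $V\in\cV(\lambda+1,(L+1)r_0+1)$.
\end{proposition}

The proof is in Appendix~\ref{app:props}.

\paragraph*{Example 1: Anharmonic chains.}
The Fermi-Pasta-Ulam-Tsingou chain with arbitrary site-dependent spring constants has its potential in $\cV(2,5)$, for the polynomial dictionary of degree four.

\paragraph*{Example 2: Long-range rotors.}
Let $V=\sum_{i<j}m_im_j\,k(X_j-X_i)\cos(x_i-x_j)$, with unknown moments $m_i$ and unknown positions $X_1<\dots<X_d$.
For $k(s)=e^{-\gamma s}$ we have $V\in\cV(2,4)$ for every $\gamma\ge0$, including the case $\gamma=0$ of no decay.
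A power law $k(s)=s^{-\chi}$ with any fixed $\chi>0$ is approximated on $[1,D]$ to fixed relative accuracy by $O(\log D)$ exponentials \cite{beylkin}.
This gives rank $O(\log d)$ if the ratio of the largest to the smallest distance is polynomial in $d$.

\section{Efficient learning of dynamical laws}\label{sec:main}

\begin{theorem}[Size-independent learning]\label{thm:main}
Let $K,r,\tau\in\mathbb N$ and $\varepsilon\in(0,1]$.
There is an algorithm that uses at most
\begin{equation}
\tau\,(C^Kr/\varepsilon)^{12K}
\end{equation}
snapshots and $d\,\tau\,(C^Kr/\varepsilon)^{O(K)}$ operations, and returns a block-sparse TT $\hat V$ of block size $2r$ such that, for every $V\in\cV(K,r)$,
\begin{equation}\label{eq:main}
\E\|\nabla\hat V-f\|^2\le130\,\kappa K\,\|\nabla V-f\|^2+\varepsilon\sum_{i=1}^d\|y_i-\partial_iV\|_8^2+\varepsilon^\tau\|\nabla V\|^2 .
\end{equation}
The expectation is over the snapshots. The law $f$ need not be conservative.
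\end{theorem}

The proof is in Appendix~\ref{app:main}.
The three terms in eq.~\eqref{eq:main} account for model error, noise and the number $\tau$ of rounds.
For exact data from a potential in $\cV(K,r)$, the relative error decreases exponentially in the number of snapshots, at a rate independent of $d$.
With Gaussian noise of variance $\sigma^2$ in each mode, correlated in any way, the mean squared error per mode acquires a term $O(\varepsilon\sigma^2)$.
Thus, at a fixed signal-to-noise ratio, the residuum $\|\nabla\hat V-f\|/\|f\|$ used in ref.~\cite{fuksa} can be made as small as we like with a $d$-independent number of snapshots.
The factor in front of the model error depends on none of $d$, $r$ and $\varepsilon$.
In particular, the power laws of Example~2 need only polylogarithmically many snapshots, however slowly they decay.

The next statement shows that the theorem needs a potential, that it needs a bound on the order, and that it does not follow from minimizing the empirical loss.

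\begin{proposition}[Limitations]\label{prop:limits}
Let $N$ be the number of snapshots.
\begin{enumerate}
\item There is a distribution over self-similar laws of order $1$ and rank $2$, not conservative in general, for which every estimator has $\E\|\hat f-f\|^2\ge(1-N/d)\,\E\|f\|^2$, even for exact data.
\item Let $\gamma=\E|\psi_1|<1$. There are two potentials in $\cV(K,1)$, with $d=K$, such that under standard Gaussian noise every estimator has $\E\|\hat f-f\|^2\ge(1-CNK\gamma^{K-1})\|f\|^2$ for one of them.
\item Suppose the dictionary spans the quadratic polynomials, $K\ge2$ and $N<d$. For exact data from any $V\in\cV(K,r)$, the class $\cV(K,r+3)$ contains potentials with zero empirical loss and arbitrarily large error.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:props}.

\section{Block-sparse shrinkage sweeps}\label{sec:sweeps}

\subsection{Local responses}

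For $V\in\cA$ define
\begin{equation}
D_iV=\E[\psi(x_i)V\mid x_{\neq i}]\in\R^q,
\end{equation}
so that $\partial_iV=\psi'(x_i)\cdot D_iV$.
From a snapshot we form the \emph{local responses}
\begin{equation}\label{eq:response}
g_i=\Sigma^{-1}\psi'(x_i)\,y_i .
\end{equation}
If $f=\nabla V$, then $\E[g_i\mid x_{\neq i}]=D_iV$.
This is the only way in which the conservation law is used.
In the rest of this section, $\mu$ may therefore be any probability measure, $1,\psi_1,\dots,\psi_q$ any bounded orthonormal functions, and $g_1,\dots,g_d\in\R^q$ any random vectors that are observed together with $x\sim\mu^{\otimes d}$.

\subsection{The algorithm}

Let $X$ be a matrix with more than $R$ rows.
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $XX^\top$, with orthonormal eigenvectors $o_j$, and put $\delta=\lambda_{R+1}$.
The \emph{shrinkage matrix} $F=\operatorname{shrink}_R(X)$ has the $R$ rows $(1-\delta/\lambda_j)^{1/2}o_j^\top$, $j\le R$, where $0/0$ is read as $0$.
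Its \emph{complement} is $G=(\id-F^\top F)^{1/2}$.
The squared singular values of $GX$ are $\min(\lambda_j,\delta)$.
The largest $R+1$ of them are equal, so
\begin{equation}\label{eq:flat}
F^\top F+G^\top G=\id,\qquad \|GX\|_\op^2\le\frac{\|GX\|_F^2}{R+1}.
\end{equation}

Algorithm~\ref{alg} constructs, for each order $k$ and each interface $i$, a vector $w_i^k$ of functions of $x_{\le i}$.
These are the left interface functions of a block-sparse TT.
At mode $i$, a function of order $k$ is either carried over from the previous interface or obtained by multiplying a function of order $k-1$ by $\psi(x_i)$.
The data decide which combinations are kept.
We write $[\,\cdot\,;\cdot\,]$ for vertical stacking.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Integers $K\ge1$ and $\Lambda\ge2$, and $K$ independent batches of $M=\Lambda^{12K}$ samples $(x,g)$}
\Output{A TT of order at most $K$}
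Set $R_k=\Lambda^k$, and $w_i^0=1$ for $i=0,\dots,d$\;
\For{$k=1,\dots,K$}{
Set $w_0^k=0\in\R^{R_k}$ and $Y_0=0\in\R^{R_k\times M}$\;
\For{$i=1,\dots,d$}{
Evaluate $z_i^k=w_{i-1}^{k-1}(x)\otimes g_i$ on batch $k$\;
Let $\beta_i^k$ be the mean of these $M$ vectors, and $Z_i$ the matrix with these columns divided by $\sqrt M$\;
Set $F_i=\operatorname{shrink}_{R_k}([Y_{i-1};Z_i])$ and $Y_i=F_i[Y_{i-1};Z_i]$\;
Define the functions $h_i^k=w_{i-1}^{k-1}\otimes\psi(x_i)$ and $w_i^k=F_i[w_{i-1}^k;h_i^k]$\;
}}
\Return{$\tilde V=\sum_{k,i}\beta_i^k\cdot h_i^k$}
\caption{Block-sparse shrinkage sweeps}\label{alg}
\end{algorithm}

The functions are stored through the matrices $F_i$ and evaluated by their recursion.
The output is a TT whose virtual index holds $w_i^0,\dots,w_i^{K-1}$ and the partial sum of $\tilde V$.
The cost is $Cd\,\Lambda^{O(K)}$ operations.

\begin{theorem}[Error of the shrinkage sweeps]\label{thm:sweep}
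For every $r\ge1$ and every $V\in\cV(K,r)$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}
\E\|\tilde V-V\|^2\le8\sum_{i=1}^d\big\|\E[g_i\mid x_{\ne i}]-D_iV\big\|^2+\frac{C^Kr}{\Lambda}\sum_{i=1}^d\|g_i\|_8^2 .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:sweep}, has three parts.
First, the second moment matrix of the observable vector $z^k=(z^k_1,\dots,z^k_d)$ dominates the reduced density matrices of $V$ at all interfaces, up to model error.
Directions with small second moment can therefore be discarded.
Second, by eq.~\eqref{eq:flat}, the largest discarded empirical second moments sum to at most a fraction $1/R_k$ of the trace over the \emph{whole} sweep.
Third, we have to pass from empirical to true second moments.

\subsection{A dimension-free law of large numbers}

The third part is the main difficulty.
A sweep makes $d$ successive decisions with the same $M$ samples, each decision depends on all previous ones, and $M$ is too small for any union bound over the modes.
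The following theorem removes this obstacle.

For block matrices with $d\times d$ blocks of size $n\times n$, let $\mathcal Q_R$ be the set of symmetric $\Pi$ with $\|\Pi\|_\op\le1$ such that, for every $i$, the submatrix $\Pi_{\le i,>i}$ has rank at most $R$.

\begin{theorem}[Uniform law of large numbers]\label{thm:lln}
Let $z=(z_1,\dots,z_d)$ be a random vector with blocks $z_i\in\R^n$, which may depend on each other in any way.
Let $B=\E zz^\top$, and let $\hat B$ be the average of $zz^\top$ over $M$ independent copies.
Then, with an absolute constant $c_0$,
\begin{equation}
\E\sup_{\Pi\in\mathcal Q_R}|\langle\Pi,\hat B-B\rangle|\le c_0\,(R+n)\,M^{-1/6}\sum_{i=1}^d\|z_i\|_4^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lln}.
A chain has about $\log d$ length scales, and a direct argument would pay for each of them.
The rank bound lets us replace the sum over scales by a maximum, and a martingale argument bounds that maximum without counting the scales.

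\section{Learning long-range quantum Hamiltonians}\label{sec:quantum}

Let $H=\sum_{1\le|\alpha|\le K}H_\alpha P_\alpha$ be a Hamiltonian on $d$ qubits, expanded in Pauli strings $P_\alpha$ of weight $|\alpha|$.
Suppose it is a matrix product operator of bond dimension at most $r$, which means that the tensor $(H_\alpha)$ has TT rank at most $r$.
For operators we use the normalized Frobenius norm, $\|O\|^2=2^{-d}\tr O^\dagger O$.
Let $J>0$ be a known bound on the local interaction strength,
\begin{equation}
\max_i\sum_{\alpha:\,\alpha_i\ne0}H_\alpha^2\le J^2 .
\end{equation}
This bound involves squares, so the couplings of a qubit need not be absolutely summable uniformly in $d$.
In one \emph{experiment} we prepare each qubit in a uniformly random Pauli eigenstate, apply $e^{-\mathrm itH}$, and measure each qubit once in a uniformly random Pauli basis.

\begin{theorem}[Size-independent Hamiltonian learning]\label{thm:quantum}
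Let $\varepsilon\in(0,1]$.
From $(C^Kr/\varepsilon^2)^{12K}$ experiments with a common evolution time $t\le1/J$, one can compute a matrix product operator $\hat H$ with
\begin{equation}
\E\|\hat H-H\|^2\le\varepsilon J^2d .
\end{equation}
The computation takes $d\,(C^Kr/\varepsilon)^{O(K)}$ operations, and $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:quantum}.
If the local strengths of the qubits are comparable to $J$, then $J^2d=O(K\|H\|^2)$, and the theorem bounds the relative error.
Short-time evolution with randomized measurements is a standard tool \cite{franca,shadows}.
Earlier protocols for long-range Hamiltonians obtain efficiency from decay or sparsity of the couplings \cite{blmt,ma}.
They control individual coefficients and have a much better dependence on the accuracy, but for dense couplings their cost grows polynomially in $d$.

\section{Conclusions}\label{sec:conclusions}

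For conservative laws, the block-sparse ansatz with weight sharing can be learned with the scaling in $d$ that parameter counting suggests.
A bounded number of snapshots and linear time suffice, in the presence of both noise and model error.
The potential makes the reduced density matrices accessible through the forces, and block-sparsity reduces the non-linear problem to $K$ linear ones.

We have not optimized the dependence on $K$, $r$ and $\varepsilon$.
The exponent $12K$ is large, and we make no claim that Algorithm~\ref{alg} with these parameters competes with ALS on small systems.
Proposition~\ref{prop:limits} shows that exponential growth in $K$ is unavoidable, but we do not know whether the exponent of $r$ must grow with $K$.
Our proofs also use a known ordering of the modes and a product distribution of the states.
Extending them to states sampled along one trajectory remains open.

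\appendix

\section{Proof of Theorem \ref{thm:lln}}\label{app:lln}

\emph{Reduction to an interval.}
Put $s_i=\|z_i\|_4^2$, which we may assume finite.
Delete the blocks with $s_i=0$, and rescale so that $\sum_is_i=1$.
Divide $[0,1)$ into consecutive cells of lengths $s_i$.
Embed $\R^{dn}$ isometrically in $L^2(\R;\R^n)$ by sending $v$ to the function that equals $v_i/\sqrt{s_i}$ on cell $i$ and vanishes outside $[0,1)$.
The $M$ copies of $z$ become functions $\zeta^1,\dots,\zeta^M$ with
\begin{equation}\label{eq:fourth}
\E|\zeta^m(t)|^4\le1\qquad\text{for all }t .
\end{equation}
Matrices become integral operators with piecewise constant kernels, with the same norms and inner products.
Let $\xi_1,\dots,\xi_M$ be independent random signs, and let $W$ be the operator with kernel
\begin{equation}
W(a,b)=\frac1M\sum_m\xi_m\,\zeta^m(a)\zeta^m(b)^\top .
\end{equation}
By symmetrization, the quantity to be bounded is at most $2\,\E\sup_\Pi|\langle\Pi,W\rangle|$.
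For an interval $I$, let $W_I$ be the restriction of the kernel to $I\times I$, and define the maximal function
\begin{equation}
W^*(t)=\sup_{I\ni t}\frac{\|W_I\|_F}{|I|}.
\end{equation}

\emph{Averaging over cuts.}
We claim that every $\Pi\in\mathcal Q_R$ satisfies
\begin{equation}\label{eq:cuts}
|\langle\Pi,W\rangle|\le144\,(R+n)\int_0^1W^*(t)\,\mathrm dt .
\end{equation}
Let $\omega_t(a,b)=3/(b-a)$ if $a<b$ and $t$ lies in the middle third of $[a,b]$, and $\omega_t(a,b)=0$ otherwise.
Then $\int_0^1\omega_t(a,b)\,\mathrm dt=1$ for $0\le a<b\le1$.
Let $\Pi_t$ be the restriction of the kernel of $\Pi$ to $a<t<b$.
Since $\Pi$ and $W$ are symmetric, Fubini's theorem gives
\begin{equation}
\langle\Pi,W\rangle=2\int_0^1\langle\Pi_t,\omega_tW\rangle\,\mathrm dt,
\end{equation}
where $\omega_tW$ is the pointwise product of kernels.
If $t$ lies in cell $i$, the rows of $\Pi_t$ in earlier cells contribute rank at most $R$, and those in cell $i$ contribute rank at most $n$.
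As $\|\Pi_t\|_\op\le1$, the nuclear norm of $\Pi_t$ is at most $R+n$.

It remains to bound $\|\omega_tW\|_\op$.
Split this operator into blocks indexed by $j,l\in\mathbb Z$, according to $t-a\in[2^j,2^{j+1})$ and $b-t\in[2^l,2^{l+1})$.
On the support of $\omega_t$ the ratio of $t-a$ and $b-t$ lies in $[1/2,2]$, so only blocks with $|j-l|\le1$ are non-zero.
On such a block, $\omega_t\le3\cdot2^{-j}$, and both $a$ and $b$ lie in the interval of length $8\cdot2^j$ centered at $t$.
Each block therefore has Frobenius norm at most $24\,W^*(t)$.
The operator is a sum of three block-diagonals, so $\|\omega_tW\|_\op\le72\,W^*(t)$.
Duality of the nuclear and operator norms proves eq.~\eqref{eq:cuts}.

\emph{Passing to dyadic intervals.}
For $t\in[0,1)$, only intervals with $|I|\le1$ matter in $W^*(t)$, since a longer one can be replaced by $[0,1)$.
We use the standard pair of nested dyadic grids
\begin{equation}
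\{2^{-j}([0,1)+m+(-1)^js):\ j,m\in\mathbb Z\},\qquad s\in\{0,1/3\}.
\end{equation}
At the level with $3|I|<2^{-j}\le6|I|$, the endpoints of the two grids are more than $|I|$ apart.
Hence $I$ is contained in a grid interval of length at most $6|I|$.
At most four grid intervals $I_0$ of length $8$ meet $[0,1)$.
For such an $I_0$, let $t$ be uniformly distributed in $I_0$, and let $I_j$ be the $j$-th generation dyadic subinterval of $I_0$ that contains $t$.
In view of eq.~\eqref{eq:cuts}, the theorem follows once we show
\begin{equation}\label{eq:maximal}
\E\sup_{j\ge0}\frac{\|W_{I_j}\|_F}{|I_j|}\le5M^{-1/6},
\end{equation}
where the expectation is over the samples, the signs and $t$.

\emph{Counting jumps.}
Let $\Gamma(t)$ be the $M\times M$ matrix with entries $\zeta^m(t)\cdot\zeta^{m'}(t)/M$, and let $\Gamma_j$ be its average over $I_j$.
Given the samples, $(\Gamma_j)_j$ is a martingale, and it does not involve the signs.
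Expanding the square shows that
\begin{equation}
\frac{\|W_{I_j}\|_F^2}{|I_j|^2}=\Psi(\Gamma_j),\qquad\text{where }\Psi(\Gamma)=\sum_{m,m'}\xi_m\xi_{m'}\Gamma_{mm'}^2 .
\end{equation}
In particular $\Psi(\Gamma_j)\ge0$.
By eq.~\eqref{eq:fourth}, $\E\|\Gamma(t)\|_F^2\le1$ and $\E\,\Gamma(t)_{mm}^2\le M^{-2}$.
Doob's $L^2$ inequality gives
\begin{equation}\label{eq:doob}
\E\sup_j\|\Gamma_j\|_F^2\le4,\qquad\E\Delta\le\frac4M\quad\text{for }\Delta=\sum_m\sup_j(\Gamma_j)_{mm}^2 .
\end{equation}

We now use the jump counting argument familiar from variation inequalities for martingales \cite{lepingle}.
Fix $\delta>0$.
Let $j_0=0$, and let $j_{s+1}$ be the first $j>j_s$ with $\|\Gamma_j-\Gamma_{j_s}\|_F>\delta$.
Let $N_\delta$ be the number of these stopping times that are finite.
The increments between stopping times are orthogonal, so $\delta^2\,\E(N_\delta-1)\le\E\|\Gamma(t)\|_F^2\le1$.
Every $\Gamma_j$ is within $\delta$ of some $\Gamma_{j_s}$, and $|\Psi(\Gamma)-\Psi(\Gamma')|\le\|\Gamma-\Gamma'\|_F\|\Gamma+\Gamma'\|_F$.
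Therefore
\begin{equation}
\sup_j\Psi(\Gamma_j)\le\sum_{s<N_\delta}\Psi(\Gamma_{j_s})+2\delta\sup_j\|\Gamma_j\|_F .
\end{equation}
The stopping times do not depend on the signs, and $\E_\xi\Psi(\Gamma)=\sum_m\Gamma_{mm}^2$.
The average over the signs of the sum on the right is thus at most $N_\delta\Delta$.
Taking square roots and using Jensen's inequality, the Cauchy-Schwarz inequality and eq.~\eqref{eq:doob}, we obtain
\begin{equation}
\E\sup_j\Psi(\Gamma_j)^{1/2}\le(\E N_\delta\,\E\Delta)^{1/2}+2\sqrt\delta\le2\Big(\frac{1+\delta^{-2}}M\Big)^{1/2}+2\sqrt\delta .
\end{equation}
The choice $\delta=M^{-1/3}$ gives eq.~\eqref{eq:maximal}. $\square$

\section{Proof of Theorem \ref{thm:sweep}}\label{app:sweep}

We use the standard hypercontractive estimate
\begin{equation}\label{eq:hyper}
\|U\|_8^2\le C^k\|U\|^2\qquad\text{for }U\in\cA\text{ of order at most }k .
\end{equation}
To see it, write $U=\E U+\sum_{i}\sum_{j\ge1}\psi_j(x_i)U_{ij}(x_{<i})$, where the $U_{ij}$ have order at most $k-1$.
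The sum over $i$ is a sum of martingale differences.
Burkholder's square function inequality \cite{burkholder} and the triangle inequality in $L^4$ give $\|U\|_8^2\le C((\E U)^2+\sum_{i,j}\|U_{ij}\|_8^2)$.
Since $\|U\|^2=(\E U)^2+\sum_{i,j}\|U_{ij}\|^2$, induction on $k$ proves eq.~\eqref{eq:hyper}.

Until the last step of the proof the training data are fixed, and expectations refer to a fresh sample $(x,g)$.

\emph{The operators of a sweep.}
Fix $k$, and let $G_i$ be the complement of the matrix $F_i$ of the $k$-th sweep.
For a block vector $v=(v_1,\dots,v_d)$ with $v_i\in\R^{qR_{k-1}}$, define
\begin{equation}\label{eq:TQ}
T_0v=0,\qquad T_iv=F_i[T_{i-1}v;v_i],\qquad Q_iv=G_i[T_{i-1}v;v_i].
\end{equation}
We write $Q_i^k$ when the sweep needs to be indicated.
Both $T_i$ and $Q_i$ read only the first $i$ blocks.
By eq.~\eqref{eq:flat},
\begin{equation}\label{eq:energy}
|T_iv|^2+|Q_iv|^2=|T_{i-1}v|^2+|v_i|^2 .
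\end{equation}
Hence each $T_i$ is a contraction, and
\begin{equation}\label{eq:Qsum}
\sum_iQ_i^\top Q_i\preceq\id .
\end{equation}

With $h^k=(h_1^k,\dots,h_d^k)$ we have $w_i^k=T_ih^k$.
All components of $h^k$ and $w_i^k$ are homogeneous of order $k$, and their Gram matrices satisfy
\begin{equation}\label{eq:gram}
\E[h^kh^{k\top}]\preceq\id,\qquad\E[w_i^kw_i^{k\top}]\preceq\id .
\end{equation}
Indeed, $h_i^k$ and $h_j^k$ are orthogonal for $i<j$ because $\psi(x_j)$ has mean zero.
The bound for $w^{k-1}$ thus implies the one for $h^k$, which in turn implies the one for $w^k$.

\emph{The error in terms of what is discarded.}
For $U\in\cA$, let $u_i^k(U)$ be the block vector with blocks $\E[h_a^kU\mid x_{>i}]$ for $a\le i$ and zero for $a>i$.
Define
\begin{equation}
\ell_k(U)=\sum_i\|Q_i^ku_i^k(U)\|^2,\qquad A_kU=\E[h^kU].
\end{equation}
We claim that
\begin{equation}\label{eq:decomp}
\|\tilde V-V\|^2\le2\sum_{k=1}^K\ell_k(V)+2\sum_{k=1}^K|\beta^k-A_kV|^2 .
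\end{equation}

Let $V_m$ be the part of $V$ of order $m$.
Put $a_i^k=\E[w_i^kV_m\mid x_{>i}]$ and $b_i^k=\E[h_i^kV_m\mid x_{>i}]$, and let $1\le k<m$.
Expanding $a_{i-1}^k$ in the dictionary of mode $i$ gives
\begin{equation}
\|a_{i-1}^k\|^2=\|\E[a_{i-1}^k\mid x_{>i}]\|^2+\|b_i^{k+1}\|^2 .
\end{equation}
For $v=u_i^k(V_m)$ we have $T_iv=a_i^k$, $T_{i-1}v=\E[a_{i-1}^k\mid x_{>i}]$ and $v_i=b_i^k$.
So eq.~\eqref{eq:energy} yields
\begin{equation}
\|a_i^k\|^2+\|Q_i^ku_i^k(V_m)\|^2=\|a_{i-1}^k\|^2-\|b_i^{k+1}\|^2+\|b_i^k\|^2 .
\end{equation}
Here $a_0^k=0$, and $a_d^k=0$ because different orders are orthogonal.
Summing over $i$, we find
\begin{equation}
\ell_k(V_m)=\sum_i\|b_i^k\|^2-\sum_i\|b_i^{k+1}\|^2 .
\end{equation}
Sorting the basis functions by their first non-constant factor shows that $\sum_i\|b_i^1\|^2=\|V_m\|^2$.
At the other end, $b_i^m$ has order zero, so $\sum_i\|b_i^m\|^2=|A_mV_m|^2$.
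By eq.~\eqref{eq:gram}, $A_m$ is a contraction, and hence
\begin{equation}
\|V_m-A_m^*A_mV_m\|^2\le\|V_m\|^2-|A_mV_m|^2=\sum_{k<m}\ell_k(V_m).
\end{equation}
The part of $\tilde V$ of order $m$ is $A_m^*\beta^m$, and $A_mV_m=A_mV$.
Moreover, $u_i^k(V_m)$ is homogeneous of order $m-k$, and zero if $m<k$, so $\sum_m\ell_k(V_m)=\ell_k(V)$.
The triangle inequality and summation over $m$ give eq.~\eqref{eq:decomp}.

\emph{Domination by second moments.}
Put
\begin{equation}
e_a=\E[g_a\mid x_{\ne a}]-D_aV,\qquad\eta^2=\sum_a\|e_a\|^2,\qquad \bar e_a^k=\E[w_{a-1}^{k-1}\otimes e_a\mid x_{>a}],
\end{equation}
and $\bar e^k=(\bar e_1^k,\dots,\bar e_d^k)$.
The functions $w_{a-1}^0,\dots,w_{a-1}^{K-1}$ have different orders, so their joint Gram matrix is at most the identity.
Bessel's inequality in the variables $x_{<a}$, for fixed $x_{>a}$, gives
\begin{equation}\label{eq:bessel}
\sum_k\|\bar e^k\|^2\le\eta^2 .
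\end{equation}
The function $w_{a-1}^{k-1}$ does not depend on $x_a$.
Conditioning first on $x_{\ne a}$, we get for $a\le i$
\begin{equation}\label{eq:condmean}
\E[z_a^k\mid x_{>i}]=\E[h_a^kV\mid x_{>i}]+\E[\bar e_a^k\mid x_{>i}].
\end{equation}

By the rank assumption, all components of $u_i^k(V)$ lie in one space of functions of $x_{>i}$ of dimension at most $r$.
Let $(c_j)_j$ be an orthonormal basis of this space, and let $B^k=\E z^kz^{k\top}$.
By eq.~\eqref{eq:condmean},
\begin{equation}
\|Q_iu_i^k(V)\|^2=\sum_j\big|\E[c_jQ_iz^k]-\E[c_jQ_i\bar e^k]\big|^2\le2r\|Q_iB^kQ_i^\top\|_\op+2\|Q_i\bar e^k\|^2 .
\end{equation}
For the first term we used $|\E[c_j\,o\cdot Q_iz^k]|^2\le o^\top Q_iB^kQ_i^\top o$ for unit vectors $o$, and for the second Bessel's inequality.
Summing over $i$ with eq.~\eqref{eq:Qsum}, we obtain
\begin{equation}
\ell_k(V)\le2r\sum_i\|Q_iB^kQ_i^\top\|_\op+2\|\bar e^k\|^2 .
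\end{equation}
The case $i=d$ of eq.~\eqref{eq:condmean} reads $\E z^k=A_kV+\E\bar e^k$, so $|\beta^k-A_kV|^2\le2|\beta^k-\E z^k|^2+2\|\bar e^k\|^2$.
Together with eqs.~\eqref{eq:decomp} and \eqref{eq:bessel}, this shows that for every realization of the training data
\begin{equation}\label{eq:pathwise}
\|\tilde V-V\|^2\le8\eta^2+4r\sum_{k,i}\|Q_i^kB^kQ_i^{k\top}\|_\op+4\sum_k|\beta^k-\E z^k|^2 .
\end{equation}

\emph{From the sample to the distribution.}
Fix $k$ and condition on the earlier batches.
Then $w^{k-1}$ and $B^k$ are fixed, and batch $k$ provides $M$ independent copies of $z^k$.
Let $Z=[Z_1;\dots;Z_d]$, so that $\hat B^k=ZZ^\top$.
By construction $Y_i=T_iZ$, and thus $Q_iZ=G_i[Y_{i-1};Z_i]$.
Eqs.~\eqref{eq:flat} and \eqref{eq:Qsum} give
\begin{equation}\label{eq:fd}
\sum_i\|Q_iZ\|_\op^2\le\frac1{R_k}\sum_i\|Q_iZ\|_F^2\le\frac{\|Z\|_F^2}{R_k}.
\end{equation}

Let $o_i$ be a unit eigenvector for the largest eigenvalue of $Q_iB^kQ_i^\top$, and put
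\begin{equation}
\Pi=\sum_iQ_i^\top o_io_i^\top Q_i .
\end{equation}
Then $0\preceq\Pi\preceq\id$ by eq.~\eqref{eq:Qsum}.
Only the terms with $i>b$ contribute to $\Pi_{\le b,>b}$.
By eq.~\eqref{eq:TQ}, these $Q_i$ see the first $b$ blocks only through $T_b$.
The columns of $\Pi_{\le b,>b}$ therefore lie in the range of $T_b^\top$, and $\Pi\in\mathcal Q_{R_k}$.
With eq.~\eqref{eq:fd} we conclude that
\begin{equation}
\sum_i\|Q_iB^kQ_i^\top\|_\op=\langle\Pi,B^k\rangle\le\frac{\|Z\|_F^2}{R_k}+\sup_{\Pi'\in\mathcal Q_{R_k}}|\langle\Pi',\hat B^k-B^k\rangle| .
\end{equation}

Let $S=\sum_i\|g_i\|_8^2$.
H\"older's inequality and eqs.~\eqref{eq:hyper} and \eqref{eq:gram} give
\begin{equation}
\sum_i\|z_i^k\|_4^2\le\sum_i\|w_{i-1}^{k-1}\|_8^2\,\|g_i\|_8^2\le C^KR_{k-1}S .
\end{equation}
We now average over batch $k$ and apply Theorem~\ref{thm:lln} with $n=qR_{k-1}$.
The expected contribution of sweep $k$ to eq.~\eqref{eq:pathwise} is at most
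\begin{equation}
C^KR_{k-1}S\left(\frac r{R_k}+r\,(R_k+qR_{k-1})M^{-1/6}+\frac1M\right).
\end{equation}
Since $R_k=\Lambda^k$ and $M^{1/6}=\Lambda^{2K}$, this is at most $C^KrS/\Lambda$.
Summing over the $K$ sweeps and enlarging $C$ completes the proof. $\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We apply Algorithm~\ref{alg} repeatedly to the residual and reduce the rank after each round.

\emph{Rank reduction.}
Let $U\in\cA$ be given as a TT.
We construct a block-sparse TT $\mathcal R(U)$ of block size $2r$ such that
\begin{equation}\label{eq:round}
\|\mathcal R(U)-V\|^2\le6\|U-V\|^2\qquad\text{for all }V\in\cV(K,r).
\end{equation}
The argument follows the relative error analysis of Frequent Directions \cite{ghashami}.
Identify functions with their coefficient tensors, and let $T_0:\R\to\R^{2r}$ be an isometry.
For $i=1,\dots,d-1$, apply $T_{i-1}$ to the first $i-1$ modes of $U$, and view the result as a matrix $X_i$ whose columns are indexed by the modes after $i$.
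Let $F_i=\operatorname{shrink}_{2r}(X_i)$, with complement $G_i$, and put
\begin{equation}
T_i=F_i(T_{i-1}\otimes\id_{q+1}),\qquad Q_i=G_i(T_{i-1}\otimes\id_{q+1}).
\end{equation}
Extend these maps by the identity on the remaining modes, and write $T=T_{d-1}$.
Then $T^\top T+\sum_iQ_i^\top Q_i=\id$.
The tensor $U'=T^\top TU$ has TT rank at most $2r$, because $T$ factors through each $T_i$.

The matrix $Q_iV$ has rank at most $r$, and $Q_iU=G_iX_i$.
The Eckart-Young theorem and eq.~\eqref{eq:flat} give
\begin{equation}
\|Q_i(U-V)\|_F^2\ge\|Q_iU\|_F^2-r\|Q_iU\|_\op^2\ge\tfrac12\|Q_iU\|_F^2 .
\end{equation}
Hence
\begin{equation}
\|U-U'\|^2\le\langle U,(\id-T^\top T)U\rangle=\sum_i\|Q_iU\|_F^2\le2\|U-V\|^2 .
\end{equation}
Let $\mathcal R(U)$ be the projection \eqref{eq:blocks} of $U'$.
This projection fixes $V$, and $(1+\sqrt2)^2\le6$, so eq.~\eqref{eq:round} follows.
The matrices $X_iX_i^\top$ are computed from the cores of $U$ and the Gram matrices of its right interface tensors.
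The cost is linear in $d$ and polynomial in the ranks.

\emph{Comparison of norms.}
Let $U\in\cA$ have mean zero and order at most $K$.
Then $\partial_iU=\psi'(x_i)\cdot D_iU$ and $\sum_i\|D_iU\|^2=\sum_\alpha|\alpha|U_\alpha^2$.
With eq.~\eqref{eq:hyper}, this gives
\begin{equation}\label{eq:norms}
\sigma_-\|U\|^2\le\|\nabla U\|^2\le\sigma_+K\|U\|^2,\qquad\sum_i\|\partial_iU\|_8^2\le C^K\|\nabla U\|^2 .
\end{equation}

\emph{The iteration.}
Start with $V^{(0)}=0$.
Given $V^{(t)}$, run Algorithm~\ref{alg} on fresh snapshots with the responses
\begin{equation}
g_i=\Sigma^{-1}\psi'(x_i)\big(y_i-\partial_iV^{(t)}(x)\big).
\end{equation}
If $\tilde V$ is its output, set $V^{(t+1)}=\mathcal R(V^{(t)}+\tilde V)$.
Finally return $\hat V=V^{(\tau)}$.
The full gradient of a TT at a point is obtained by one forward and one backward sweep, so each round takes time linear in $d$.

Fix $V\in\cV(K,r)$, and put
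\begin{equation}
\Delta^2=\|\nabla V-f\|^2,\qquad\nu^2=\sum_i\|y_i-\partial_iV\|_8^2,\qquad\mathcal E_t=\E\|\nabla V^{(t)}-\nabla V\|^2 .
\end{equation}
Condition on $V^{(t)}$ and apply Theorem~\ref{thm:sweep} to $U=V-V^{(t)}$, which lies in $\cV(K,(2K+3)r)$.
We have
\begin{equation}
\E[g_i\mid x_{\ne i}]-D_iU=\E\big[\Sigma^{-1}\psi'(x_i)(f_i-\partial_iV)\mid x_{\ne i}\big].
\end{equation}
The Gram matrix of $\Sigma^{-1}\psi'$ is $\Sigma^{-1}$, so the squared norms of these functions sum to at most $\Delta^2/\sigma_-$.
By eq.~\eqref{eq:norms}, $\sum_i\|g_i\|_8^2\le C^K(\nu^2+\|\nabla U\|^2)$.
Theorem~\ref{thm:sweep} and eqs.~\eqref{eq:round} and \eqref{eq:norms} now give
\begin{equation}
\mathcal E_{t+1}\le48\kappa K\Delta^2+\frac{C_1^Kr}\Lambda(\nu^2+\mathcal E_t),
\end{equation}
with a constant $C_1\ge1$ that depends only on $\mu$ and the dictionary.
Choose $\Lambda=\lceil4C_1^Kr/\varepsilon\rceil$.
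Summing the geometric series, we get
\begin{equation}
\mathcal E_\tau\le64\kappa K\Delta^2+\frac\varepsilon3\nu^2+\Big(\frac\varepsilon4\Big)^\tau\|\nabla V\|^2 .
\end{equation}
Since $\E\|\nabla\hat V-f\|^2\le2\mathcal E_\tau+2\Delta^2$, eq.~\eqref{eq:main} follows.
The number of snapshots is $\tau K\Lambda^{12K}\le\tau(C^Kr/\varepsilon)^{12K}$. $\square$

\section{Proof of Theorem \ref{thm:quantum}}\label{app:quantum}

\emph{A commutator bound.}
If $O$ is a combination of Pauli strings of weight at most $K$, then
\begin{equation}\label{eq:comm}
\|[H,O]\|^2\le8K^2\,81^KJ^2\|O\|^2 .
\end{equation}
To prove this, label Pauli strings by elements of $(\mathbb F_2^2)^d$, so that $P_\alpha P_\beta$ equals $P_{\alpha+\beta}$ up to a phase.
Let $H^{(i)}$ be the vector with entries $|H_\alpha|$ if $\alpha_i\ne0$ and zero otherwise, and define $O^{(i)}$ in the same way.
If $P_\alpha$ and $P_\beta$ anticommute, there is a site $i$ at which $\alpha_i$, $\beta_i$ and $\alpha_i+\beta_i$ are all non-zero.
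The coefficient of $P_\gamma$ in $[H,O]$ is therefore bounded in modulus by
\begin{equation}
2\sum_{i:\,\gamma_i\ne0}(H^{(i)}*O^{(i)})_\gamma,
\end{equation}
where $*$ is convolution on $(\mathbb F_2^2)^d$.
Only $|\gamma|\le2K$ occurs, so $\|[H,O]\|^2\le8K\sum_i|H^{(i)}*O^{(i)}|^2$.
Convolution corresponds to multiplying two polynomials of degree at most $2K$ in $2d$ independent signs.
Bonami's inequality \cite{odonnell} states that $\|p\|_4\le3^{k/2}\|p\|_2$ for such a polynomial $p$ of degree $k$.
Hence $|H^{(i)}*O^{(i)}|\le9^K|H^{(i)}||O^{(i)}|$.
Eq.~\eqref{eq:comm} follows from $|H^{(i)}|\le J$ and $\sum_i|O^{(i)}|^2\le K\|O\|^2$.

\emph{The classical potential.}
Let $x_i$ be the Bloch vector of the initial state of qubit $i$, which is uniform on the six signed coordinate vectors of $\R^3$.
Let $\rho(x)$ be the product state, and take the dictionary $\psi(x_i)=\sqrt3\,x_i$.
For a Hermitian operator $O$ we have
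\begin{equation}\label{eq:symbol}
\tr(\rho(x)O)=\sum_\alpha3^{-|\alpha|/2}O_\alpha\Phi_\alpha(x).
\end{equation}
This map does not increase norms.
It acts on each mode separately, so $V(x)=\tr(\rho(x)H)$ lies in $\cV(K,r)$.
If $\hat H$ is the operator that corresponds to the output $\tilde V$ of Algorithm~\ref{alg}, then $\|\hat H-H\|^2\le3^K\|\tilde V-V\|^2$.

\emph{The responses.}
Let $\sigma_i$ be the vector of Pauli operators of qubit $i$, and $\sigma_i(t)=e^{\mathrm itH}\sigma_ie^{-\mathrm itH}$.
Let $m_i\in\R^3$ be the unit vector of the measured axis, multiplied by three times the outcome $\pm1$.
Then $\E[m_i\mid x]=\tr(\rho(x)\sigma_i(t))$.
We use the responses
\begin{equation}
g_i=\frac{\sqrt3}{4t}\,x_i\times m_i,\qquad|g_i|\le\frac2t .
\end{equation}

The function $V$ is affine in $x_i$.
Let $b_i(x_{\ne i})\in\R^3$ be its slope, so that $D_iV=b_i/\sqrt3$.
The Pauli commutation relations give $\tr(\rho(x)\,\mathrm i[H,\sigma_i])=2\,b_i\times x_i$.
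By Taylor's formula,
\begin{equation}
\E[m_i\mid x]=x_i+2t\,b_i\times x_i+\tr(\rho(x)\mathsf R_i).
\end{equation}
Unitary invariance of the norm shows that each component of the remainder satisfies $\|\mathsf R_{i,l}\|\le\frac{t^2}2\|[H,[H,\sigma_{i,l}]]\|$.
The operator $[H,\sigma_{i,l}]$ has weight at most $K$ and norm at most $2J$.
By eq.~\eqref{eq:comm}, $\|\mathsf R_{i,l}\|\le C^Kt^2J^2$.

Now $x_i\times x_i=0$, and the average of $x_i\times(b_i\times x_i)=b_i-(b_i\cdot x_i)x_i$ over $x_i$ is $\frac23b_i$.
The first two terms therefore contribute exactly $b_i/\sqrt3=D_iV$ to $\E[g_i\mid x_{\ne i}]$.
Applying eq.~\eqref{eq:symbol} to the remainder, we find
\begin{equation}
\|\E[g_i\mid x_{\ne i}]-D_iV\|^2\le C^Kt^2J^4 .
\end{equation}
Theorem~\ref{thm:sweep} allows arbitrary correlations between the outcomes on different qubits.
It gives
\begin{equation}
\E\|\hat H-H\|^2\le C_2^K\,d\,\Big(t^2J^4+\frac r{\Lambda t^2}\Big)
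\end{equation}
with an absolute constant $C_2\ge1$.
For $t^2=\varepsilon/(2C_2^KJ^2)$ and $\Lambda=\lceil4C_2^{2K}r/\varepsilon^2\rceil$, the right-hand side is at most $\varepsilon J^2d$.
The number of experiments is $K\Lambda^{12K}$. $\square$

\section{Proofs of Propositions \ref{prop:sharing} and \ref{prop:limits}}\label{app:props}

\emph{Proposition \ref{prop:sharing}.}
Fix an interface $i$.
All $f_k$ with $k>i+L$ have the same first $i$ cores, and there are at most $L$ other indices $k>i$.
So there is one space $\mathcal U$ of functions of $x_{\le i}$, of dimension at most $(L+1)r_0$, that contains $f_k(\,\cdot\,,x_{>i})$ for all $k>i$ and all $x_{>i}$.
Integrating these partial derivatives along the segment from a fixed point $x^0_{>i}$ to $x_{>i}$ shows that $V(\,\cdot\,,x_{>i})-V(\,\cdot\,,x_{>i}^0)\in\mathcal U$.
This proves the rank bound.

For the order, let $|\alpha|\ge\lambda+2$ and choose $k$ with $\alpha_k\ne0$.
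Then
\begin{equation}
V_\alpha=\E\Big[(\Sigma^{-1}\psi'(x_k))_{\alpha_k}\,f_k(x)\prod_{i\ne k}\psi_{\alpha_i}(x_i)\Big].
\end{equation}
The product contains at least $\lambda+1$ factors of mean zero, and each summand of $f_k$ is independent of one of their variables.
Hence $V_\alpha=0$. $\square$

\medskip
\emph{Proposition \ref{prop:limits}.}
For 1., let $v$ be a standard Gaussian vector in $\R^d$, and put $f_k(x)=\sum_jv_j\psi_1(x_j)$ for every $k$.
This law is self-similar, has order $1$ and rank at most $2$, and satisfies $\E\|f\|^2=d^2$.
The data reveal $N$ linear functionals of $v$.
The conditional covariance of $v$ is thus a projector of rank at least $d-N$, and every estimator has $\E\|\hat f-f\|^2\ge d(d-N)$.

For 2., take $V_\pm=\pm\prod_{i\le K}\psi_1(x_i)$ and $f=\nabla V_+$.
The total variation distance between the laws of one snapshot under $V_+$ and under $V_-$ is at most $\E|f|\le CK\gamma^{K-1}$.
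For $N$ snapshots it is at most $N$ times as large.
Every $\hat f$ satisfies $\frac12(\|\hat f-f\|^2+\|\hat f+f\|^2)\ge\|f\|^2$.
Integrating this against the minimum of the two data distributions gives the claim.

For 3., choose $v\ne0$ orthogonal to the $N$ sampled states.
The function $U=(v\cdot x)^2-\E(v\cdot x)^2$ lies in $\cV(2,3)$.
Its gradient vanishes at every sampled state, while $\|\nabla U\|>0$.
The potentials $V+sU$ with $s\to\infty$ have the stated properties. $\square$

\end{document}
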